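\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\ntwo}[1]{\left\|#1\right\|_{\ell_2}}
\newcommand{\ninf}[1]{\left\|#1\right\|_{\ell_\infty}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\uX}{\underline{X}}
\newcommand{\uXh}{\underline{\hat{X}}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{$\blacksquare$ \end{trivlist}}

\begin{document}

\title{Decoding by Averaging in One-Step Quantized Network Coding of Near Sparse Gaussian Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short and self-contained proof is given for the recovery guarantee of Nabaee and Labeau on one-step Quantized Network Coding (QNC).
Each message is estimated by the sign-corrected average of the received packets that contain it.
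The error is then a sum of independent random signs, and the standard tail bound for such sums replaces the peak-to-energy estimates, fourth moments and median of means of the earlier proof.
The factor $k^3\log(kn^\gamma)$ in the number of packets also drops to $k+\gamma\log n$.
The original statement leaves implicit a restriction on the variance of the small coefficients.
We prove it under a weaker restriction than its original proof uses, and show that it is false with no restriction.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

Network coding \cite{ahlswede} over the real field lets a sensor network take compressed measurements of its data, without the sensors knowing how the data are correlated.
Nabaee and Labeau \cite{NL12} studied a scheme of this kind, one-step \textit{Quantized Network Coding} (QNC), in which every node mixes the messages of its neighbors once and a random selection of the mixtures is routed to a decoder.
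Their main result \cite[Theorem~3.1]{NL12} concerns a random network with $n$ nodes and $|\cE|$ edges, and near $k$-sparse Gaussian messages whose large coefficients have variance $\sigma_s^2$.
It says that
\begin{equation}\label{Eq:original}
m=O\Big(\frac{1+\gamma}{\mu^2}\,\frac{k^3n^2\log(kn^\gamma)}{n+|\cE|}\,\log n\Big)
\end{equation}
packets suffice to recover all messages to within $\mu\sigma_s$, with probability greater than $1-n^{-\gamma}$.

Their proof follows Baron, Sarvotham and Baraniuk \cite{baron}.
It imports upper and lower bounds on the $\ell_2$ norm of the messages, adapts a bound on their $\ell_\infty$ norm, and computes moments of the measurement matrix.
These are passed to a theorem of Wang, Garofalakis and Ramchandran \cite{wang}, which in turn rests on a variance calculation, Chebyshev's inequality on blocks of packets, and a Chernoff bound for the median over the blocks.
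The median argument is written out for QNC in \cite{NL13}, for bounded and exactly sparse messages with quantization noise.
We know of no other proof of (\ref{Eq:original}).

In this paper, we replace this chain by a single average.
The point is to divide by the \textit{actual} number of packets containing a message, where \cite{wang,NL13} normalize by a deterministic quantity.
The message then cancels exactly from its own estimation error, and what remains is a sum of independent signs, whatever the network is.
No $\ell_\infty$ bound, lower $\ell_2$ bound, fourth moment or median is needed.
Nor do we need the entries of the measurement matrix to be independent, which the median argument assumes and which in general fails in this model.

The ingredients are known in other settings.
Sign-corrected estimates underlie CountSketch \cite{charikar}, and averaging them is a known alternative to taking their median (see \cite{pagh}, where it is traced to \cite{weinberger}).
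Linear decoding of dense random measurements appears in \cite{mathe}, and correlation decoders were analyzed by tail bounds for random signs in \cite{schnass}.
Li and Zhang \cite[Lemma~1]{li} condition on the support of a column and then average over its size, as we do, for a different estimator.
Our contribution is to see that these ideas give the QNC guarantee directly.

Section~\ref{sec:ProbDesc} fixes the model.
Section~\ref{sec:QNC} recalls the scheme and contains the theorem and its whole proof.
Section~\ref{sec:small}, on which that proof does not depend, examines how large the small coefficients may be, and section~\ref{sec:Conclusions} concludes.

\section{Problem Description and Notation}
\label{sec:ProbDesc}

The network is a directed graph on $\mathcal{V}=\{1,\dots,n\}$, $n\geq2$.
Its $|\cE|$ edges are drawn uniformly, without replacement, from the $n(n-1)$ ordered pairs of distinct nodes.\footnote{This is the Erd\H{o}s--R\'enyi model named in \cite{NL13}. Parallel edges are also absent from the measurement matrix of \cite[Eqs.~10, 18]{NL12}.}
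We write $In(v)$ and $Out(v)$ for the edges entering and leaving $v$, and set
\[
p=\frac{n+|\cE|}{n^2}.
\]
All logarithms are natural.

Node $v$ holds a real message $X_v$, and $\uX=\phi\,\underline{S}$ for an orthonormal matrix $\phi$.
The coefficients follow the mixture model of \cite{baron,NL12}.
The pairs $(Q_j,S_j)$ are independent, $\PP(Q_j=1)=1-\PP(Q_j=0)=k/n$ with $1\leq k\leq n$, and
\[
S_j\sim\mathcal{N}(0,\sigma_s^2)\ \text{ given } Q_j=1,\qquad
S_j\sim\mathcal{N}(0,\sigma_z^2)\ \text{ given } Q_j=0,
\]
where $0\leq\sigma_z<\sigma_s$.
The normalized mean energy of the messages is
\[
K=\frac{\EE\ntwo{\uX}^2}{\sigma_s^2}=k+(n-k)\frac{\sigma_z^2}{\sigma_s^2}.
\]

In \cite{NL12}, near sparsity is expressed only as $\sigma_s^2\gg\sigma_z^2$, and its quantitative meaning has to be read from the proof.
That proof bounds the error by $\mu\ntwo{\uX}/\sqrt{2k}$, which is of order $\mu\sigma_s$ only when
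\begin{equation}\label{Eq:nearSparse}
(n-k)\sigma_z^2=O(k\sigma_s^2).
\end{equation}
The same condition is stated just before Theorem~1 of \cite{baron}.
Our theorem holds for every $\sigma_z$, and gives (\ref{Eq:original}) under a condition weaker than (\ref{Eq:nearSparse}).

We use two textbook inequalities, both in \cite{hoeffding}.
First, let $\xi_i$ be independent uniform signs, and let $\sum_i a_i^2\leq V$ with $V>0$.
Then $\cosh x\leq e^{x^2/2}$ and Markov's inequality give
\begin{equation}\label{Eq:signs}
\PP\Big(\Big|\sum_i\xi_ia_i\Big|>t\Big)\leq2e^{-t^2/(2V)},\qquad t>0.
\end{equation}
Second, let $B$ count the marked items in $r$ draws, with or without replacement, from a population in which a fraction $q$ is marked.
Then $\EE z^B\leq(1+(z-1)q)^r$ for all $z>0$.\footnote{For $z\geq1$, expand $z^B=\prod_i(1+(z-1)I_i)$, where $I_i$ indicates that draw $i$ is marked. Any $j$ given draws are all marked with probability at most $q^j$. For $z<1$, apply this to $r-B$ and $1/z$.}
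A fraction $1/n$ of the ordered pairs start at $v$, so this and $1+x\leq e^x$ give
\begin{equation}\label{Eq:degree}
\EE\, z^{1+|Out(v)|}\leq e^{(z-1)(1+|\cE|/n)}=e^{(z-1)np},\qquad z>0.
\end{equation}
The same holds for $In(v)$.

\section{One-Step Quantized Network Coding}
\label{sec:QNC}

Let $T_w$ consist of $w$ and the nodes that have an edge into $w$.
After one round of transmission, node $w$ forms the combination
\[
Z_w=\sum_{u\in T_w}\Psi_{wu}X_u,
\]
whose coefficients are independent and uniform on $\{-\kappa,+\kappa\}$.
We put $\Psi_{wu}=0$ for $u\notin T_w$.
Each node then forwards its combination independently with probability $m/n$, where $0<m\leq n$.
Call the set of forwarding nodes $F$.
The messages, the graph, the signs and $F$ are drawn independently.

The decoder knows $\Psi_{\rm tot}=[\Psi_{wu}]_{w\in F,\,u\in\mathcal{V}}$ and observes $\Psi_{\rm tot}\uX=[Z_w]_{w\in F}$.
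As in \cite[Theorem~3.1]{NL12}, the guarantee concerns these measurements, with no quantization noise.
That theorem takes $\kappa=\sqrt{2/p}$, and here any $\kappa$ will do.

\begin{theorem}\label{th:main}
Let $\gamma,\mu,\kappa>0$ and $R=2K+4\log(2n^\gamma)$. If
\begin{equation}\label{Eq:mCond}
m\geq\frac{4R}{\mu^2}\,\frac{n^2}{n+|\cE|}\,\log(4n^{1+\gamma}),
\end{equation}
then the decoder can compute an estimate $\uXh$ for which
\begin{equation}\label{Eq:errBound}
\PP\Big(\ninf{\uX-\uXh}\leq\mu\sigma_s\Big)>1-n^{-\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
By scaling, assume $\kappa=\sigma_s=1$.

We first bound the energy.
Let $\tau_j\leq1$ be the variance of $S_j$ given $Q_j$, so that $\EE\tau_j=K/n$.
Since $\ntwo{\uX}=\ntwo{\underline{S}}$, and $(1-x)^{-1/2}\leq1+x$ on $[0,\frac12]$,
\[
\EE\,e^{\ntwo{\uX}^2/4}=\prod_{j=1}^n\EE\,(1-\tau_j/2)^{-1/2}\leq\Big(1+\frac{K}{2n}\Big)^n<e^{K/2}.
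\]
Markov's inequality gives
\begin{equation}\label{Eq:energy}
\PP\big(\ntwo{\uX}^2>R\big)<e^{K/2-R/4}=\tfrac12n^{-\gamma}.
\end{equation}
If $\mu^2\geq R$, then $\uXh=0$ already satisfies (\ref{Eq:errBound}).
So assume that $\theta=\mu^2/(4R)$ is less than $\frac14$, which implies $e^{-2\theta}\leq1-\theta$.

Let $F_v=\{w\in F:v\in T_w\}$ index the received packets that contain $X_v$, and let $d_v=|F_v|$.
Decode by averaging them:
\begin{equation}\label{Eq:decoder}
\hat{X}_v=\frac{1}{d_v}\sum_{w\in F_v}\Psi_{wv}Z_w,
\end{equation}
with $\hat{X}_v=0$ if $d_v=0$.
As $\Psi_{wv}^2=1$ for $w\in F_v$,
\begin{equation}\label{Eq:error}
d_v(\hat{X}_v-X_v)=\sum_{w\in F_v}\ \sum_{u\in T_w\setminus\{v\}}\Psi_{wv}\Psi_{wu}X_u.
\end{equation}
Condition on the graph, on $F$, on column $v$ of $\Psi_{\rm tot}$, and on a value of $\uX$ with $\ntwo{\uX}^2\leq R$.
The products $\Psi_{wv}\Psi_{wu}$ in (\ref{Eq:error}) are then independent uniform signs, and the squares of their weights $X_u$ add up to at most $d_vR$.
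By (\ref{Eq:signs}), the conditional probability of $|\hat{X}_v-X_v|>\mu$ is at most
\[
2e^{-d_v\mu^2/(2R)}=2e^{-2\theta d_v}\leq2(1-\theta)^{d_v}.
\]
This bound is trivially true when $d_v=0$.

It remains to average over $d_v$.
Exactly $1+|Out(v)|$ combinations contain $X_v$, and each is forwarded independently with probability $m/n$.
By (\ref{Eq:degree}) and (\ref{Eq:mCond}),
\begin{equation}\label{Eq:average}
\EE(1-\theta)^{d_v}=\EE\Big(1-\frac{\theta m}{n}\Big)^{1+|Out(v)|}\leq e^{-\theta mp}\leq\frac{1}{4n^{1+\gamma}}.
\end{equation}
Summing over the $n$ nodes and adding (\ref{Eq:energy}), the probability of failure is less than $2n/(4n^{1+\gamma})+\frac12n^{-\gamma}=n^{-\gamma}$.
\end{proof}

The guarantee of \cite{NL12} follows by substitution.

\begin{theorem}\label{th:original}
Let $\gamma,\mu,\kappa>0$ and $kn^\gamma\geq2$.\footnote{This always holds for $k\geq2$, and holds for $k\geq1$ once $n\geq2^{1/\gamma}$. It therefore places no restriction on the asymptotic statement (\ref{Eq:original}).}
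Suppose that
\begin{equation}\label{Eq:weakSparse}
(n-k)\sigma_z^2\leq A\,k^3\log(kn^\gamma)\,\sigma_s^2
\end{equation}
for a constant $A$, as is the case under (\ref{Eq:nearSparse}).
Then (\ref{Eq:errBound}) holds whenever
\[
m\geq12(11+2A)\,\frac{1+\gamma}{\mu^2}\,\frac{k^3n^2\log(kn^\gamma)}{n+|\cE|}\,\log n.
\]
\end{theorem}

\begin{proof}
Put $L=\log(kn^\gamma)\geq\log2$.
Then $2k\leq3k^3L$ and $\log(2n^\gamma)\leq2L$, so $R\leq(11+2A)k^3L$.
Also $\log(4n^{1+\gamma})\leq3(1+\gamma)\log n$.
Hence (\ref{Eq:mCond}) is satisfied.
\end{proof}

Under (\ref{Eq:nearSparse}) we have $R=O(k+\gamma\log n)$, so Theorem~\ref{th:main} improves the factor $k^3\log(kn^\gamma)$ of (\ref{Eq:original}) to $k+\gamma\log n$.
When $|\cE|$ is of order $n^2$, the factor $n^2/(n+|\cE|)$ is bounded, which gives the guarantee for highly connected networks in \cite[Theorem~3.2]{NL12}.
The decoder (\ref{Eq:decoder}) does not need to know $\phi$.

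One may prefer to have exactly $m$ packets received, with $F$ a uniformly random set of $m$ nodes.
The sampling inequality of section~\ref{sec:ProbDesc} then turns the equality in (\ref{Eq:average}) into ``$\leq$'', and nothing else changes.

\section{Effect of the Small Coefficients}
\label{sec:small}

In this section, we show that a restriction on $\sigma_z$ is part of any correct reading of (\ref{Eq:original}), whichever decoder is used.
The obstruction is the noise folding effect \cite{arias,davenport}, and the trace argument below is standard (compare \cite[Proposition~F.1]{gilbert}).

\begin{theorem}\label{th:converse}
Let $\phi$ be the identity, $0<\mu\leq\frac12$ and $m\leq n/4$.
If $n\sigma_z^2\geq16\mu^2m\,\sigma_s^2$, then every decoder has $\ninf{\uX-\uXh}>\mu\sigma_s$ with probability greater than $1/7$.
\end{theorem}

\begin{proof}
Assume $\sigma_s=1$.
Let $\Pi$ be the orthogonal projection onto the row space of $\Psi_{\rm tot}$, so that $\EE\operatorname{tr}\Pi\leq\EE|F|=m$.
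With probability at least $1-1/e$, some $Q_j$ equals $1$.
On this event, choose $J$ uniformly among such indices.
Then $J$ is uniform on $\mathcal{V}$ and independent of $\Pi$, so $\Pi_{JJ}\leq2m/n$ with conditional probability at least $\frac12$.

Fix such $\Psi_{\rm tot}$, $\underline{Q}$ and $J$, and reveal them to the decoder.
Given the measurements, $X_J$ is Gaussian.
Its variance is the minimum of $\EE(X_J-\underline{a}^T\uX)^2$ over $\underline{a}$ in the row space.
For such $\underline{a}$, the Cauchy--Schwarz inequality gives $a_J^2\leq\Pi_{JJ}\ntwo{\underline{a}}^2$, whence
\[
\sum_{u\neq J}a_u^2\geq\Big(\frac{n}{2m}-1\Big)a_J^2\geq\frac{n}{4m}\,a_J^2.
\]
Therefore
\[
\EE(X_J-\underline{a}^T\uX)^2\geq(1-a_J)^2+\frac{n\sigma_z^2}{4m}\,a_J^2\geq4\mu^2\big((1-a_J)^2+a_J^2\big)\geq2\mu^2.
\]
A Gaussian of variance at least $2\mu^2$ misses any given interval of length $2\mu$ with probability at least $\PP(|\mathcal{N}(0,1)|>1/\sqrt2)>0.47$.
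Finally, $(1-1/e)\cdot\frac12\cdot0.47>1/7$.
\end{proof}

For example, take the complete network with $\gamma=1$ and $\mu=\frac12$.
Fix $k$ and any positive ratio $\sigma_z/\sigma_s$, however small.
Then (\ref{Eq:original}) reads $m=O(\log^2n)$, while Theorem~\ref{th:converse} shows that order $n$ packets are necessary.

On networks with few edges, a finer energy bound lets our proof tolerate a larger $\sigma_z$ than (\ref{Eq:weakSparse}) allows.

\begin{theorem}\label{th:local}
Theorem~\ref{th:main} also holds with $R=8pK+4\log(2n^{1+\gamma})$.
\end{theorem}

\begin{proof}
Assume $\sigma_s=1$, and let $W_w=\sum_{u\in T_w}X_u^2$.
The proof of Theorem~\ref{th:main} uses $\ntwo{\uX}^2\leq R$ only to bound each $X_w^2$ and each $W_w$ by $R$.
Since $X_w^2\leq W_w$, it suffices to show that $\PP(\max_wW_w>R)<\frac12n^{-\gamma}$.

Fix $w$ and put $c_j=\sum_{u\in T_w}\phi_{uj}^2\in[0,1]$, so that $\sum_jc_j=|T_w|=1+|In(w)|$.
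Given the graph and $\underline{Q}$, the vector $[X_u]_{u\in T_w}$ is a centered Gaussian.
Its covariance has eigenvalues $\lambda_i\in[0,1]$ and trace $\sum_jc_j\tau_j$.
The conditional mean of $e^{W_w/4}$ is thus
\[
\prod_i(1-\lambda_i/2)^{-1/2}\leq e^{\sum_i\lambda_i/2}=\prod_je^{c_j\tau_j/2}\leq\prod_j(1+c_j\tau_j).
\]
Averaging over $\underline{Q}$ gives at most $e^{|T_w|K/n}$.
Now apply (\ref{Eq:degree}) to $In(w)$ with $z=e^{K/n}$, noting that $z<1+2K/n$ because $0<K\leq n$.
This gives $\EE e^{W_w/4}<e^{2pK}$.
Hence $\PP(W_w>R)<\frac12n^{-1-\gamma}$, and we sum over $w$.
\end{proof}

Fix $\gamma$, and let $m$ be of the order (\ref{Eq:original}) with a large enough constant.
By Theorem~\ref{th:local}, the guarantee holds whenever $n\sigma_z^2/\sigma_s^2\leq c\,\mu^2m/\log n$, where $c>0$ depends only on $\gamma$.
In the setting of Theorem~\ref{th:converse}, it fails for large $n$ once $n\sigma_z^2/\sigma_s^2\geq16\mu^2m$.
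The two thresholds differ by a factor of order $\log n$, at every edge density.

\section{Conclusions}
\label{sec:Conclusions}

The recovery guarantee for one-step QNC has been derived by averaging the packets that contain each message.
The proof needs an upper bound on the energy of the messages, the tail bound for random signs, and the generating function of a node degree.
It gives explicit constants and a linear dependence on $k$ in place of the cubic one.
Like the original theorem, it does not account for quantization noise or for more than one round of coding.

\end{document}
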